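\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{r_{\mathrm{DSRS}}}

\title{A Chord Argument for the $\Omega(\sqrt d)$ Radius of\\ Double Sampling Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double Sampling Randomized Smoothing (DSRS) certifies a classifier from its accuracy under two noise distributions. Shu et al.\ (2024) showed that, under a concentration property, DSRS with Exponential General Gaussian (EGG) noise certifies an $\ell_2$ radius of $0.02\sigma\sqrt d$ in large dimension $d$. Their proof estimates a beta--gamma integral and ends with a numerical check of $1500$ parameter pairs. We give a one-page proof that can be checked by hand. It restricts the noise to a line through the origin, where the intersecting chords theorem reduces the key estimate to $\sinh t>t$. The proof covers every exponent $\eta\in(0,1]$ at once, gives an explicit bound in every dimension, and raises the asymptotic constant from $0.02$ to $1/\sqrt{31}>0.179$.
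\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction. Randomized smoothing \citep{lecuyer2019,cohen2019} defends against this by taking a vote over noisy copies of the input, and it certifies a radius within which the vote cannot change. For Gaussian noise and a fixed vote share, that radius does not grow with the dimension $d$. \citet{li2022} introduced DSRS to overcome this limitation and obtained a radius of order $\sqrt d$ for classifiers that are correct on a ball around the input. \citet[Theorem~6.2]{shu2024} extended the result to EGG noise, which has an exponent $\eta$ and a second parameter $k$. They proved that $\rd\ge0.02\sigma\sqrt d$ for large $d$, for $d-2k\in\{1,\dots,30\}$ and $\eta\in\{1,\frac12,\dots,\frac1{50}\}$.

Their proof, however, is partly a computation. It uses five lemmas to express the relevant probability as a gamma average of beta distribution functions and to estimate that average. It then fixes three auxiliary constants and evaluates an incomplete gamma function at each of the $30\times50$ parameter pairs.

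In this work, we replace the integral and the table with a geometric observation. A point inside a ball cuts every chord through it into two pieces, and the product of their lengths does not depend on the chord. So if one piece shrinks by some factor, the other grows by the same factor. The length of EGG noise is more likely to fall below a certain scale $r_0$ by a given factor than to exceed $r_0$ by that factor. As a result, once the product is at least $r_0^2$, \emph{every} chord holds more than half of the noise on its line. The distribution of the angle between the noise and the perturbation is never needed.

The contributions are as follows.
\begin{itemize}
\item We give a self-contained proof of Theorem~6.2 of \citet{shu2024}, with one lemma and no enumeration of parameters (Theorem~\ref{main}, proved in Appendix~\ref{appmain}).
\item The same proof gives a closed-form bound for every $\eta\in(0,1]$, every $d-2k>0$ and every dimension.
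\item Separately, we find the best asymptotic constant for each $\eta\in(0,2]$ and recover the companion Theorem~D.7 of \citet{shu2024} (Appendix~\ref{appsup}). The main proof uses neither result.
\end{itemize}

\section{Related work}

\citet{cohen2019} derived the tight certificate for Gaussian smoothing from the Neyman--Pearson lemma. The limits of such single-distribution certificates in high dimension were studied by \citet{yang2020} and \citet{kumar2020}. \citet{zhang2020} proposed smoothing with the General Gaussian distribution, which is EGG with $\eta=2$.

The closest works are \citet[Theorem~2]{li2022}, for $\eta=2$, and \citet{shu2024}, who adapt that proof to other exponents. We know of no other proof of the latter theorem. We keep two easy steps from these papers and prove them again: the reduction of DSRS to the probability of a shifted ball, and the estimate for the radius of that ball. \citet{li2022} also identified the gap between the mean and the median of a gamma distribution as an ingredient of the $\sqrt d$ rate. We do not revisit the other parts of \citet{shu2024}, namely their formula for Exponential Standard Gaussian noise and their experiments.

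Our remaining tools are classical. The intersecting chords theorem is Proposition III.35 of Euclid's \emph{Elements}. Comparing a distribution with its reflection is the standard way to order its mean, median and mode \citep{groeneveld1977,vanzwet1979}. Our inequality~\eqref{tails} is such a comparison on a logarithmic scale, and its case $v=r_0$ is the known fact that a gamma median lies below the mean; see \citet{chen1986}. What we add is the observation that this comparison matches the chord identity exactly.

\section{Preliminaries}

\textbf{Problem setup.} Let $f:\RR^d\to\mathcal Y$ be a measurable classifier with finitely many labels, and let $(x_0,y_0)$ be a labeled example. We write $\|\cdot\|$ for the $\ell_2$ norm and $\Lambda_\alpha$ for the distribution function of the gamma distribution $\Gamma(\alpha,1)$.

\medskip\noindent
\textbf{Randomized smoothing.} For a noise distribution $\mathcal P$, the smoothed classifier $\bar f_{\mathcal P}(x)$ returns the most likely value of $f(x+Z)$, where $Z\sim\mathcal P$. In particular, it returns $y_0$ whenever that label has probability above $\frac12$.

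\medskip\noindent
\textbf{Double sampling randomized smoothing.} DSRS uses a second distribution $\mathcal Q$. Let $A$ and $B$ be the probabilities that $f(x_0+Z)=y_0$ under $\mathcal P$ and $\mathcal Q$, respectively. Given only these two numbers, the worst possible vote share of $y_0$ at $x_0+\delta$ is
\begin{equation}\label{dsrs}
C(\delta)=\inf\bigl\{\EE_{\mathcal P}\,h(Z+\delta)\;:\;\EE_{\mathcal P}\,h(Z)=A,\ \ \EE_{\mathcal Q}\,h(Z)=B\bigr\},
\end{equation}
where $h$ ranges over measurable functions $\RR^d\to[0,1]$. The certified radius $\rd$ is the supremum of all $\rho\ge0$ such that $C(\delta)>\frac12$ whenever $\|\delta\|<\rho$.

\section{Exponential General Gaussian distributions}\label{secegg}

Let $\sigma,\eta>0$ and $m=d-2k>0$. The EGG distribution $\mathcal G(\sigma,\eta,k)$ on $\RR^d$ has density proportional to
\[
\|z\|^{-2k}\exp\Bigl(-\frac{\|z\|^\eta}{2\sigma_g^\eta}\Bigr),
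\]
where $\sigma_g$ is chosen so that $\EE\|Z\|^2=\sigma^2d$. Conditioning on $\|Z\|\le T$ gives the truncated distribution $\mathcal G_t(\sigma,\eta,k,T)$. The case $k=0$ is written $\mathcal S(\sigma,\eta)$, with $\sigma_s$ in place of $\sigma_g$. Thus $\mathcal S(\sigma,2)=\mathcal N(0,\sigma^2I_d)$.

For $Z\sim\mathcal G(\sigma,\eta,k)$, put
\[
R=\|Z\|,\qquad a=m/\eta,\qquad r_0=\sigma_g(2a)^{1/\eta},\qquad V=(R/r_0)^\eta.
\]
In polar coordinates, the direction of $Z$ is uniform and independent of $R$, and $R$ has density proportional to $r^{m-1}e^{-a(r/r_0)^\eta}$. Hence $aV\sim\Gamma(a,1)$, and
\begin{equation}\label{moments}
\EE V=1,\qquad \EE V^2=1+\frac\eta m,\qquad \EE V^{2/\eta}=\frac{\sigma^2d}{r_0^2}.
\end{equation}
The last identity restates the normalization $\EE R^2=\sigma^2d$.

\section{EGG's certifications: a majority on every chord}

We begin with the hypothesis on the classifier, which is due to \citet{li2022} for $\eta=2$ and to \citet{shu2024} in general.

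\begin{definition}[$(\sigma,p,\eta)$-concentration]\label{conc}
Let $p\in(0,1)$ and $Z\sim\mathcal S(\sigma,\eta)$, and let $T$ be the $p$-quantile of $\|Z\|$. The classifier $f$ is $(\sigma,p,\eta)$-concentrated at $(x_0,y_0)$ if $\PP\{f(x_0+Z)=y_0\mid\|Z\|\le T\}=1$.
\end{definition}

Equivalently, $f(x_0+z)=y_0$ for Lebesgue-almost every $z$ with $\|z\|\le T$. For $\eta=2$, the ratio $T^2/\sigma^2$ is the $p$-quantile of $\chi^2_d$, that is, $T=\sigma\sqrt{2\Lambda_{d/2}^{-1}(p)}$.

\begin{theorem}[An explicit $\Omega(\sqrt d)$ bound]\label{main}
Let $f$ be $(\sigma,p,2)$-concentrated at $(x_0,y_0)$, and let $T=\sigma\sqrt{2\Lambda_{d/2}^{-1}(p)}$. Let $\eta\in(0,1]$ and $m=d-2k>0$. Then DSRS with $\mathcal P=\mathcal G(\sigma,\eta,k)$ and $\mathcal Q=\mathcal G_t(\sigma,\eta,k,T)$ satisfies
\begin{equation}\label{bound}
\rd^2\ \ge\ \sigma^2d\left(\frac1{m+1}-\sqrt{\frac2{pd}}\right).
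\end{equation}
In particular, if $m\le30$ and $d\ge2000/p$, then $\rd\ge0.02\,\sigma\sqrt d$.
\end{theorem}

The last sentence contains Theorem~6.2 of \citet{shu2024}. We outline the proof now and give it in full in Appendix~\ref{appmain}. Concentration forces every feasible $h$ in \eqref{dsrs} to equal $1$ almost everywhere on the ball of radius $T$. The chord argument shows that $Z+\delta$ lands in this ball with probability above $\frac12$ whenever $\|\delta\|^2\le T^2-r_0^2$. Therefore
\[
\rd^2\ \ge\ T^2-r_0^2 .
\]
Bernoulli's inequality then bounds $r_0$ from above, and Chebyshev's inequality bounds $T$ from below.

For $m\le30$, the constant given by \eqref{bound} tends to $1/\sqrt{m+1}\ge1/\sqrt{31}$ as $d\to\infty$. The bound is also informative at moderate dimension. With the constants chosen by \citet{shu2024}, their lemmas ask for $d\ge\max\{25000,\,20000/p\}$. At their CIFAR-10 parameters $d=3072$ and $k=1530$, with $p=\frac12$, inequality~\eqref{bound} already gives $\rd\ge0.2\,\sigma\sqrt d$.

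\medskip\noindent
\textbf{The best constant factor.} \citet{shu2024} also compute better constants for individual pairs $(m,\eta)$ by binary search. The best possible constant has a simple description. For $\eta\in(0,2]$, define
\[
\mu_*=\sqrt{1-\frac{\operatorname{med}(R)^2}{\sigma^2d}},\qquad
\mu_0=\sqrt{1-\frac{r_0^2}{\sigma^2d}}
=\sqrt{1-\frac{(m/\eta)^{2/\eta}\,\Gamma(m/\eta)}{\Gamma((m+2)/\eta)}},
\]
where $\operatorname{med}$ denotes the median. Both numbers depend only on $m$ and $\eta$.

\begin{proposition}\label{sharp}
Fix $m>0$, $p\in(0,1)$ and $\eta\in(0,2]$, and otherwise keep the setting of Theorem~\ref{main}.
\begin{enumerate}
\item[(i)] We have $\mu_*>\mu_0$, and $\mu_0$ increases strictly from $0$ to $1$ as $\eta$ decreases from $2$ to $0$.
\item[(ii)] As $d\to\infty$, we have $\rd\ge(\mu_*-o(1))\,\sigma\sqrt d$. If $f(x_0+z)=y_0$ exactly when $\|z\|\le T$, then $\rd/(\sigma\sqrt d)\to\mu_*$.
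\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{appsharp}. In particular, the rate $\Omega(\sqrt d)$ holds for every $\eta\in(0,2]$. The monotonicity in (i) concerns the lower bound $\mu_0$, and we do not claim it for $\mu_*$.

\section{Conclusion}

The $\Omega(\sqrt d)$ certificate for EGG noise follows from a statement about single lines: each chord of the shifted ball through the origin holds a majority of the noise on its line. This proves the theorem of \citet{shu2024} without numerical tables, for a continuum of parameters and with a larger constant. As in the earlier work, the result assumes exact concentration and exact knowledge of $B$, so it does not account for Monte Carlo error.

\appendix

\section{Proof of Theorem \ref{main}}\label{appmain}

We use the notation $Z,R,V,a,r_0$ of Section~\ref{secegg}.

\subsection{The chord lemma}

\begin{lemma}\label{chord}
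Let $Z\sim\mathcal G(\sigma,\eta,k)$ with any $\eta>0$ and $m>0$, and let $T>0$. If $\|\delta\|^2\le T^2-r_0^2$, then
\[
\PP\{\|Z+\delta\|\le T\}>\tfrac12 .
\]
\end{lemma}

\begin{proof}
The density $w(t)$ of $\ln V=\eta\ln(R/r_0)$ is proportional to $\exp(at-ae^t)$, so
\[
\frac{w(-t)}{w(t)}=e^{2a(\sinh t-t)}>1\qquad\text{for }t>0.
\]
Integrating $w(-t)>w(t)$ over $t>\eta\ln(v/r_0)$ gives
\begin{equation}\label{tails}
\PP\{R<r_0^2/v\}>\PP\{R>v\}\qquad\text{for every }v\ge r_0 .
\end{equation}

By spherical symmetry we may write $Z=\varepsilon R\theta$, where the fair sign $\varepsilon$, the length $R$ and the uniform unit vector $\theta$ are independent. Fix $\theta$. For $s\in\RR$, the condition $\|s\theta+\delta\|\le T$ reads
\[
s^2+2\langle\theta,\delta\rangle s-(T^2-\|\delta\|^2)\le0 .
\]
The roots of this quadratic have opposite signs, and their absolute values $u\le v$ satisfy
\[
uv=T^2-\|\delta\|^2\ge r_0^2 .
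\]
(The equality is the intersecting chords theorem.) Hence $v\ge r_0$ and $u\ge r_0^2/v$. Averaging over the sign $\varepsilon$ and applying \eqref{tails}, we get
\[
\PP\{\|Z+\delta\|\le T\mid\theta\}
=\frac{\PP\{R\le u\}+\PP\{R\le v\}}2
>\frac{\PP\{R>v\}+\PP\{R\le v\}}2=\frac12 .
\]
This holds for every $\theta$, which proves the lemma.
\end{proof}

\subsection{From the lemma to the certified radius}

\begin{proof}[Proof of Theorem \ref{main}]
The density of $\mathcal Q$ is positive on the ball $\{\|z\|\le T\}$ and zero outside it. Concentration therefore gives $B=1$, and so every feasible $h$ in \eqref{dsrs} equals $1$ almost everywhere on this ball. For $Z\sim\mathcal P$, the vector $Z+\delta$ has a density, and hence
\begin{equation}\label{ball}
C(\delta)\ge\PP\{\|Z+\delta\|\le T\}.
\end{equation}
Lemma~\ref{chord} now gives
\begin{equation}\label{pyth}
\rd^2\ge T^2-r_0^2 ,
\end{equation}
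which is trivially true if the right side is negative.

Since $\eta\le1$, Bernoulli's inequality gives $(V^2)^{1/\eta}\ge1+(V^2-1)/\eta$. Taking expectations and using \eqref{moments}, we obtain $\sigma^2d/r_0^2\ge1+1/m$, that is,
\begin{equation}\label{scale}
r_0^2\le\sigma^2d\,\frac m{m+1}.
\end{equation}

A variable $X\sim\chi^2_d$ has mean $d$ and variance $2d$, so $\PP\{X\le d-\sqrt{2d/p}\}\le p$ by Chebyshev's inequality. Since $T^2/\sigma^2$ is the unique $p$-quantile of $X$,
\begin{equation}\label{quantile}
T^2\ge\sigma^2d\left(1-\sqrt{\frac2{pd}}\right).
\end{equation}

Substituting \eqref{scale} and \eqref{quantile} into \eqref{pyth} proves \eqref{bound}. If $m\le30$ and $pd\ge2000$, the bracket in \eqref{bound} is at least $\frac1{31}-\frac1{\sqrt{1000}}>0.0322-0.0317>0.02^2$.
\end{proof}

\noindent\textbf{Remark.} Inequalities \eqref{ball} and \eqref{pyth} hold for every $\eta>0$ and every truncation radius $T$ such that $f(x_0+z)=y_0$ almost everywhere on $\{\|z\|\le T\}$.

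\section{Supplementary results}\label{appsup}

\subsection{Proof of Proposition \ref{sharp}}\label{appsharp}

\begin{proof}
(i) Put $n=1/\eta$ and
\[
M(n)=\frac{\sigma^2d}{r_0^2}=\EE V^{2n}=\frac{\Gamma((m+2)n)}{\Gamma(mn)\,(mn)^{2n}} .
\]
We use the standard formula \citep[Eq.~5.9.13]{nist}
\[
\frac{\Gamma'(y)}{\Gamma(y)}=\ln y-\int_0^\infty g(t)e^{-yt}\,dt\quad(y>0),
\qquad g(t)=\frac1{1-e^{-t}}-\frac1t .
\]
The function $g$ is bounded, and it is increasing because $g'(t)=t^{-2}-(2\sinh\frac t2)^{-2}>0$. Integrating the formula over $y\in[mn,(m+2)n]$ and substituting $y=nx$ and $t=s/n$ gives
\[
\ln M(n)=n\int_m^{m+2}\ln\frac xm\,dx-\int_m^{m+2}\!\int_0^\infty g(s/n)\,e^{-xs}\,ds\,dx .
\]
As $n$ grows, the first term increases strictly to infinity and the double integral decreases. Also $M(\frac12)=\EE V=1$. Thus $\mu_0^2=1-1/M(n)$ increases strictly from $0$ to $1$ on $n\ge\frac12$. Finally, \eqref{tails} with $v=r_0$ gives $\operatorname{med}(R)<r_0$, so $\mu_*>\mu_0$.

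(ii) The variable $W=R^2/(\sigma^2d)=V^{2/\eta}/\EE V^{2/\eta}$ has a positive density on $(0,\infty)$ that does not depend on $d$, and its median is $1-\mu_*^2$. Fix $c>0$ and let $\|\delta\|\le c\sigma\sqrt d$. Then
\[
\frac{\|Z+\delta\|^2}{\sigma^2d}=W+\frac{\|\delta\|^2}{\sigma^2d}+\frac{2\langle Z,\delta\rangle}{\sigma^2d}.
\]
Spherical symmetry gives $\EE ZZ^\top=\sigma^2I_d$, so the last term has second moment at most $4c^2/d$. Moreover, $T^2/(\sigma^2d)\to1$ by Chebyshev's inequality. The distribution function of $W$ is uniformly continuous, so
\[
\PP\{\|Z+\delta\|\le T\}=\PP\Bigl\{W\le1-\frac{\|\delta\|^2}{\sigma^2d}\Bigr\}+o(1),
\]
uniformly over these $\delta$.

If $c<\mu_*$, then for large $d$ this probability exceeds $\frac12$ for all such $\delta$, and \eqref{ball} gives $\rd\ge c\sigma\sqrt d$. If $c>\mu_*$ and $\|\delta\|=c\sigma\sqrt d$, the probability is below $\frac12$ for large $d$. When $f$ is correct exactly on the ball, the indicator of the ball is feasible in \eqref{dsrs}. Then \eqref{ball} is an equality, and so $\rd\le c\sigma\sqrt d$.
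\end{proof}

\subsection{The $(\sigma,p,\eta)$-concentration variant}

The next statement is Theorem~D.7 of \citet{shu2024}, with $T$ taken to be the quantile in Definition~\ref{conc}, as in their proof.

\begin{theorem}
Fix $p\in(0,1)$, $m=d-2k\in(0,30]$ and $\eta=1/n$, where $n$ is a positive integer. Let $f$ be $(\sigma,p,\eta)$-concentrated at $(x_0,y_0)$ with threshold $T$. For all sufficiently large $d$, DSRS with $\mathcal P=\mathcal G(\sigma,\eta,k)$ and $\mathcal Q=\mathcal G_t(\sigma,\eta,k,T)$ satisfies
\[
\rd\ge0.02\,\sigma\sqrt d\ge0.02\,\sigma_s d^{1/\eta}.
\]
\end{theorem}

\begin{proof}
Let $R',V',r_0'$ be the quantities of Section~\ref{secegg} for $\mathcal S(\sigma,\eta)$, where $d$ takes the place of $m$. As $d\to\infty$, the variable $V'$ has mean $1$ and variance $\eta/d\to0$, and
\[
\EE (V')^{2n}=\prod_{j=0}^{2n-1}\Bigl(1+\frac j{nd}\Bigr)\to1 .
\]
Hence $(R')^2/(\sigma^2d)=(V')^{2n}/\EE(V')^{2n}\to1$ in probability, and its $p$-quantile $T^2/(\sigma^2d)$ tends to $1$. By \eqref{pyth} and \eqref{scale}, $\rd^2\ge(\frac1{31}-o(1))\,\sigma^2d$, which gives the first inequality. For the second, \eqref{scale} applied to $\mathcal S(\sigma,\eta)$ yields
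\[
\sigma_sd^{1/\eta}\le\sigma_s(2d/\eta)^{1/\eta}=r_0'\le\sigma\sqrt d .\qedhere
\]
\end{proof}

\end{document}
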